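# PoCo: Posterior Covers for Leakage Accounting of Coordinated Perturbation Under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

When the attributes of a record are correlated, a report on one of them also discloses the others. Recent analyses under Local Differential Privacy (LDP), including the privacy theorem for coordinated perturbation (CoP), estimate this leakage by adding pairwise terms. Without conditional independence, that sum can fall below the true leakage or lie arbitrarily far above it.

We propose PoCo, an accountant whose bound is valid for every prior on finite alphabets. For a coordinated mechanism with a fixed dependency graph, the bound exceeds the true leakage by at most any chosen $\eta>0$. For priors with efficient inference, such as empirical tables, it is computed deterministically in time $M^{O(1+E^2/\eta)}$ times a polynomial. Here $E$ is the total budget of the non-target attributes, and $M\le t^2$ for single-parent coordination over alphabets of size $t$. Under the Satisfiability Hypothesis, neither $E^2/\eta$ nor $\ln M$ in the exponent can be replaced by a smaller power of itself. For randomized or output-dependent traversals, PoCo is within $\eta$ of the worst schedule that uses the same atomic mechanisms.

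**Keywords:** Local differential privacy, Correlated attributes, Privacy accounting

## 1 Introduction

A service that collects multidimensional records must decide how much noise each attribute needs. Sequential composition gives a safe answer, but it treats all attributes as perfectly correlated. A curator who knows the data distribution can use less noise, provided that the leakage of each attribute can be certified. This leakage is a maximum of likelihood ratios over exponentially many reports.

Earlier work approaches this maximum in three ways: (i) adding the leakages of attribute pairs [14–16]; (ii) exploiting positive or weak dependence in the prior [10, 24]; and (iii) searching for a bad report with a constraint solver [19]. The first needs conditional independence. The second does not give tight values for general priors. The third is exact, but has no efficient worst-case guarantee.

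Our starting point is Theorem 4.1 of Jayawardana, Ding and Thilakarathna [14], a pairwise bound on the leakage $L_{X_i}$ of an attribute under their mechanism CoP. We replace it by a **two-sided guarantee**. For any prior and any fixed dependency graph, our accountant **PoCo** returns $U$ with
$$L_{X_i}\le U\le L_{X_i}+\eta .$$
No valid bound can therefore improve on $U$ by more than $\eta$. The idea is that exponentially many reports lead to few essentially different posteriors. Once the posterior is guessed, finding the worst report is almost a concave problem.

Section 3 examines the pairwise bound, Section 4 designs PoCo, and Section 5 evaluates its cost. Our **contributions** are as follows.

1. For every prior and fixed dependency graph, we give bounds that enclose the true leakage in an interval of length $5E^2/(8k)$, for each integer $k\ge1$. For priors with efficient inference and single-parent graphs, accuracy $\eta$ takes polynomial time whenever $E$ and $\eta$ are fixed (Theorem 4.3).
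2. For the same priors, we approximate the worst case over all schedules, which covers the stochastic traversal of CoP. At a cost exponential in the alphabet size, we also approximate the worst case over all atomic mechanisms with given budgets (Corollary 4.4).
3. We show that the exponent is nearly optimal under the Satisfiability Hypothesis (Theorem 5.1). Two restrictions of our results are necessary unless $\mathrm P=\mathrm{NP}$ (Proposition 5.2).

## 2 Preliminaries and Problem Statement

### 2.1 Local Differential Privacy

**Definition 2.1 ([6]).** A mechanism $Q$ on finite alphabets is $\varepsilon$-LDP if $Q(y|a)\le e^\varepsilon Q(y|a')$ for all $y,a,a'$.

We call $a\mapsto Q(y|a)$ a *column* of $Q$. Each column is either zero or strictly positive.

### 2.2 Coordinated Perturbation

A record is $X=(X_1,\dots,X_n)$, and all input and output alphabets have size at most $t$. As in [14, Section 4.1], the outputs are drawn in a fixed order,
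$$Y_j\sim Q_j(\cdot\,|X_j,Y_{\mathrm{pa}(j)}),$$
where $\mathrm{pa}(j)$ is a fixed set of earlier attributes. For each value of the parent outputs, $Q_j$ is an $\varepsilon_j$-LDP *atomic mechanism* (AM). A report $y$ is *feasible* if all its $n$ columns are positive.

The input includes a tree decomposition of the dependency graph. This is a tree whose nodes carry *bags* $B\subseteq[n]$, such that:

1. the nodes whose bags contain a given $j$ are connected;
2. each attribute $j$ is *assigned* to one node whose bag contains $\{j\}\cup\mathrm{pa}(j)$.

Let $M\ge2$ bound the number of joint output values in a bag. Independent perturbation allows $M=t$. Single-parent coordination allows $M=t^2$, with bags $\{j\}\cup\mathrm{pa}(j)$.

### 2.3 Threat Model

The adversary knows the prior and the mechanism, observes $Y$, and targets $X_i$. For values $x\ne x'$ of positive probability, define
$$\ell_{x,x'}(y)=\ln\frac{p(y|X_i=x)}{p(y|X_i=x')},\qquad L_{X_i}=\max_{x\ne x',\ y\text{ feasible}}\ell_{x,x'}(y). \tag{1}$$
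This is the leakage defined in [14, Eq. (21)]. Put $E=\sum_{j\ne i}\varepsilon_j$, and assume $E>0$.

Given $x$ and $x'$, let $P$ and $P'$ be the two conditional laws of $X$. We write $\mu(f)$ for an expectation and $D$ for Kullback–Leibler divergence. An *additive function* is a tuple $g=(g_1,\dots,g_n)$, evaluated as $g(u)=\sum_jg_j(u_j)$. Define
$$A(g)=\ln P(e^g),\qquad P_g(u)=P(u)e^{g(u)-A(g)},$$
and define $A'$ and $P'_g$ from $P'$ in the same way.

### 2.4 Problem Statement

Given the prior, the AMs and $\eta>0$, we seek $U\in[L_{X_i},L_{X_i}+\eta]$.

Our running times assume a *tractable* prior: for every $x$ and additive $g$, the value $A(g)$ and the one-attribute marginals of $P_g$ can be computed in polynomial time. Every empirical table of records is tractable, whatever its dependencies. So are tree-structured models and explicit mixtures of products of constant-size blocks. The prior need not follow the dependency graph of the mechanism. We write $\mathrm{poly}$ for a polynomial in the input size.

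## 3 Analyzing Leakage Beyond Attribute Pairs

Theorem 4.1 of [14] states that
$$L_{X_i}\le\varepsilon_i+\max_{x,x'}\sum_{j\ne i}\ \max_{C\in\{1,e^{\varepsilon_j}\}^{\mathcal X_j}}\ln\frac{C^TP_j}{C^TP'_j}, \tag{2}$$
where $P_j$ and $P'_j$ are the marginals of attribute $j$. The step before Eq. (34) of that paper uses $p(x_2,x_3|x_1)=p(x_2|x_1)p(x_3|x_1)$. Two examples show the effect of this assumption. Both use independent randomized response on signs, with budget $\varepsilon$ and $\rho=\tanh(\varepsilon/2)$.

**Example 1 (underestimation).** Let $X_2,X_3$ be independent uniform signs and $X_1=X_2X_3$. All pairs are independent, so the right side of (2) is $\varepsilon$. However, $p(y_2,y_3|x_1)=(1+\rho^2x_1y_2y_3)/4$, which gives
$$L_{X_1}=\varepsilon+\ln\frac{1+\rho^2}{1-\rho^2}=\varepsilon+\ln\cosh\varepsilon .$$
CoP with 0–1 loss produces this mechanism, since its dependency graph has no edges here. Thus (2) fails for general priors. The composition bound $\sum_j\varepsilon_j$ in [14] is unaffected.

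**Example 2 (overestimation).** Let $X_2=\dots=X_n$ agree with $X_1$ with probability $3/4$ for either value of $X_1$. Then $L_{X_1}\le\varepsilon+\ln3$, while (2) gives $\varepsilon+(n-1)\ln\frac{2+\rho}{2-\rho}$.

A sum over attributes becomes exact when priors are replaced by posteriors. For feasible $y$, put
$$h^y_j(a)=\ln\frac{Q_j(y_j|a,y_{\mathrm{pa}(j)})}{\min_{a'}Q_j(y_j|a',y_{\mathrm{pa}(j)})}\in[0,\varepsilon_j].$$
Then $\ell_{x,x'}(y)=A(h^y)-A'(h^y)$, and $P_{h^y}$ is the posterior of the record given $X_i=x$ and $Y=y$. For distributions $\mu\ll P$ and $\nu\ll P'$ with marginals $\mu_j,\nu_j$, define
$$\Psi(y,\mu,\nu)=\sum_{j}(\mu_j-\nu_j)^Th^y_j+D(\nu\|P')-D(\mu\|P).$$
Expanding $\ln P_g$ gives the Gibbs identity
$$A(g)=\mu(g)-D(\mu\|P)+D(\mu\|P_g). \tag{3}$$
Applying it to $A$ and $A'$ yields
$$\ell_{x,x'}(y)=\Psi(y,\mu,\nu)+D(\mu\|P_{h^y})-D(\nu\|P'_{h^y}).$$

Hence every choice of $\nu$ is safe, and only $\mu$ must be close to the true posterior. Next, we find a short list that always contains such a $\mu$.

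## 4 Designing PoCo and Computing the Leakage

Fix an integer $k\ge1$. Stage 1 lists candidate posteriors. Stage 2 divides the reports into cells on which a convex relaxation is accurate.

### 4.1 Stage 1: Covering the Posteriors

**Lemma 4.1.** *There is an explicit list $\mathcal G$ of additive functions, depending only on the mechanism, $i$ and $k$, with*
$$|\mathcal G|\le\min\{(nM)^k,\ 4n(8M)^{272k}\},$$
*such that for every prior, every $x$ and every feasible $y$, some $g\in\mathcal G$ satisfies $D(P_g\|P_{h^y})\le E^2/(2k)$.*

Each member of $\mathcal G$ combines $O(k)$ reweighted columns. Appendix A.1 gives the proof.

### 4.2 Stage 2: Splitting the Dependency Graph

The *weight* of a tree node is the total budget of the non-target attributes assigned to it.

**Lemma 4.2.** *One can find in polynomial time a set $S$ of fewer than $k$ nodes whose removal leaves components of weight at most $E/k$.*

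Appendix A.2 gives the proof. A *cell* consists of all feasible reports with the same outputs on the bags of $S$. There are at most $M^k$ nonempty cells.

### 4.3 Privacy Guarantee of PoCo

**Theorem 4.3.** *Consider any prior and any mechanism as in Section 2.2. With $W$ ranging over the nonempty cells, let*
$$B_k=\max_{x\ne x'}\ \max_{g\in\mathcal G,\,W}\ \min_{\nu\ll P'}\ \max_{y\in W}\ \Psi(y,P_g,\nu).$$

*(a) For every $k\ge1$,*
$$B_k-\frac{E^2}{8k}\ \le\ L_{X_i}\ \le\ B_k+\frac{E^2}{2k}. \tag{4}$$

*(b) If the prior is tractable, a deterministic algorithm running in time $M^{O(1+E^2/\eta)}\,\mathrm{poly}$ returns a number $U$ and a witness $(x,x',y)$ with*
$$L_{X_i}-\eta\le\ell_{x,x'}(y)\le L_{X_i}\le U\le L_{X_i}+\eta .$$

Appendix A.3 gives the proof and the algorithm. A curator who accepts a policy when $U\le\varepsilon$ for every attribute never accepts one with leakage above $\varepsilon$. Every policy with leakage at most $\varepsilon-\eta$ is accepted.

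**Time Complexity Analysis.** For single-parent coordination, the time is $t^{O(1+E^2/\eta)}\,\mathrm{poly}$. The number of attributes enters only the polynomial factor. Evaluating (1) directly examines up to $t^n$ reports.

### 4.4 Stochastic Traversals and Unknown Mechanisms

Algorithm 5 of [14] chooses its traversal at random and adapts it to earlier outputs. To cover this, give each attribute $j$ a *library* of $\varepsilon_j$-LDP AMs. A *schedule* perturbs each attribute once. It selects the next attribute and its AM using earlier outputs and coins independent of $X$.

**Corollary 4.4.** *For a tractable prior, each quantity below can be bounded from above, deterministically, with excess at most $\eta$.*

*(a) The largest leakage of any schedule, in time $R^{O(1+E^2/\eta)}\,\mathrm{poly}$. Here $R\ge2$ bounds the total number of columns in each library. For CoP one can take $R=nt^2$.*

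*(b) The largest leakage $\Lambda_i$ over all libraries and schedules with the given budgets, in time $2^{O(t(1+E^2/\eta))}\,\mathrm{poly}$. Here $t$ bounds only the input alphabets.*

*If the other attributes are conditionally independent given $X_i$, then $\Lambda_i$ equals the right side of (2).*

Part (b) thus extends the quantity computed in [14] to dependent attributes. Appendix A.4 gives the proof.

## 5 Evaluation

Our evaluation is analytical. We ask whether a faster or more general accountant could offer the same guarantee.

### 5.1 Optimality of the Exponent

We use the *Satisfiability Hypothesis* (SH) of Stearns and Hunt [25]: for no $\delta>0$ can 3SAT formulas of length $N$ be decided in time $2^{O(N^{1-\delta})}$. We avoid the stronger Exponential Time Hypothesis, whose refutation was announced in 2026 (see [20]).

**Theorem 5.1.** *Assume SH, and let $0<\delta<1$. No deterministic algorithm estimates $L_{X_i}$ within $\eta$, for tractable priors and independent perturbation, in any of the following times:*

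*(a) $\exp(O(E^{2-\delta}))\,\mathrm{poly}$, for any fixed $\eta>0$;*

*(b) $\exp(O((1/\eta)^{1-\delta}))\,\mathrm{poly}$, when $E\le1$;*

*(c) $\exp(O((1+E^2/\eta)(\ln M)^{1-\delta}))\,\mathrm{poly}$.*

*Parts (a) and (b) hold even for binary attributes under randomized response.*

Appendix A.5 gives the proof.

### 5.2 Necessity of the Restrictions

**Proposition 5.2.** *The following problems are NP-hard, with the prior given as a table.*

*(a) Estimating $L_{X_1}$ within $1/30$ when $E\le1$, all alphabets are binary, and each attribute has at most three parents, with no bound on $M$.*

*(b) For any fixed $\varepsilon,\xi>0$, and four attributes of budget $\varepsilon$ with unbounded alphabets, distinguishing*
$$\Lambda_1\le\varepsilon+\xi\qquad\text{from}\qquad\Lambda_1\ge\varepsilon+\ln\frac{1+\rho^3}{1-\rho^3}-\xi .$$
*Here $\rho=\tanh(\varepsilon/2)$, and $\xi$ is small enough that the cases are disjoint.*

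The mechanisms in (a) are also output-dependent schedules. So unless $\mathrm P=\mathrm{NP}$, the actual leakage of an arbitrary schedule cannot be approximated in the time of Corollary 4.4(a). By (b), no valid replacement for (2) that uses only the prior and the budgets can be both polynomial-time and arbitrarily accurate. PoCo avoids this obstacle by reading the AMs. Appendix A.6 gives the proof.

## 6 Discussion and Future Work

**Large budgets.** The guarantee (4) holds for all budgets, but its cost grows exponentially with $E^2/\eta$. We have not optimized the constants or implemented the algorithm.

**Prior uncertainty.** The certificate refers to the supplied prior. If that prior is an empirical table, its deviation from the population must be handled separately.

**Future directions.** For the particular stochastic traversal in [14], our bound is valid, but it is tight only against the worst schedule. We leave open whether the leakage of that traversal itself can be approximated efficiently.

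## 7 Related Work

### 7.1 Leakage in Correlated Data

**Pairwise accounting.** The optimization for one pair of attributes is solved in [4, 15], and [14–16] add such terms across attributes. Definition (1) is an instance of Pufferfish privacy [18], which is known not to compose in general [2]. Example 1 is an instance of that failure.

**Structured priors.** Ghosh and Kleinberg [10] find the worst-case leakage of differentially private mechanisms for positively affiliated binary priors, and bound it under weak dependence. Song et al. [24] calibrate noise for Bayesian networks.

**Complexity.** Liu et al. [19] prove that Pufferfish verification in hidden Markov models is NP-hard and give a solver-based procedure. Gaboardi et al. [9] prove hardness of approximating the privacy of programs. The closest positive result in spirit is that of Murtagh and Vadhan [21], who approximate optimal composition, without a prior.

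### 7.2 Sampling and Rounding

Lemma 4.1 adapts Maurey's empirical method [23]. The plan of enumerating a small sample, solving a convex program and rounding comes from Arora, Karger and Karpinski [1], as does the use of expander walks; see also Barman [3]. Linearizing one term of a difference of convex functions is Toland's duality [26]. The Frank–Wolfe analysis follows Jaggi [13]. The subset mechanism in Appendix A.4 is a staircase mechanism [17]. Appendix A.5 uses the standard splitting of a clause into two not-all-equal constraints.

**Summary and Gap.** We know of no earlier approximation scheme for (1) under arbitrary dependencies, even for independent randomized response with a prior given as a table.

## 8 Conclusion

Pairwise sums can misjudge the leakage of correlated attributes in either direction. For fixed dependency graphs, PoCo gives a bound that holds for every prior and is within $\eta$ of the truth. For tractable priors, its cost is governed by $(E^2/\eta)\ln M$, and this dependence is nearly optimal under SH.

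## A Proof of Theorems

We use two published facts.

**Fact 1 (Hoeffding's lemma and its Markov version [7]).** Let $(v_s)$ be a stationary Markov chain whose transition operator has norm at most $\lambda<1$ on mean-zero functions. Let $f$ take values in an interval of length $c$, and put $T=\sum_{s=1}^Kf(v_s)$. Then, for all real $\theta$,
$$\mathbb E\,e^{\theta(T-\mathbb ET)}\le\exp\Big(\frac{1+\lambda}{1-\lambda}\cdot\frac{\theta^2Kc^2}{8}\Big).$$
Independent samples have $\lambda=0$.

**Fact 2 (Margulis–Gabber–Galil [12, Theorem 8.2]).** For each $m\ge2$, there is an explicit 8-regular multigraph on $m^2$ vertices whose random walk has $\lambda\le5\sqrt2/8$. In particular, $(1+\lambda)/(1-\lambda)<17$.

### A.1 Proof of Lemma 4.1

Fix $y$ and let $h=\sum_{j\ne i}h^y_j$. The target is constant under $P$, so $P_h=P_{h^y}$. Put $r=E^2/(2k)$. Suppose a random additive function $g$ satisfies, for every record $u$,
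$$\mathbb E\,g(u)=h(u),\qquad\mathbb E\,e^{2(g(u)-h(u))}\le e^r. \tag{5}$$
Let $Z=P_h(e^{g-h})$ and $V=P_h(e^{2(g-h)})$. Then $\mathbb EV\le e^r$, and Jensen's inequality gives $\mathbb EZ^2\ge(\mathbb EZ)^2\ge1$. So some realization has $V\le e^rZ^2$. For that realization, Jensen's inequality again gives
$$D(P_g\|P_h)\le\ln\sum_u\frac{P_g(u)^2}{P_h(u)}=\ln\frac V{Z^2}\le r .$$

We give two samplers satisfying (5). Attributes with $\varepsilon_j=0$ have $h_j^y=0$ and are omitted. As $y$ varies, each $h^y_j$ ranges over at most $M$ functions, because it depends on one bag only.

*Independent sampling.* Draw $J_1,\dots,J_k\ne i$ independently with $\Pr(J_s=j)=\varepsilon_j/E$, and put
$$g=\frac Ek\sum_s\frac{h^y_{J_s}}{\varepsilon_{J_s}}.$$
This is unbiased, and each summand lies in $[0,E/k]$. Fact 1 with $\theta=2$ gives (5). Listing all choices of indices and columns gives at most $(nM)^k$ functions.

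*Expander sampling.* Let $m=\lceil\sqrt{2n}\rceil$, so that $2n\le m^2\le4n$. Give each attribute $j\ne i$ its own set of $n_j=\lceil n\varepsilon_j/E\rceil$ vertices in the graph of Fact 2. This uses at most $2n$ vertices. Put $f_v=h_j^y/n_j$ on the vertices of $j$, and $f_v=0$ on unused vertices. Then $\sum_vf_v=h$ and $0\le f_v\le E/n$.

Take a stationary walk $v_1,\dots,v_K$ with $K=272k$, and put $g=(m^2/K)\sum_sf_{v_s}$. This is unbiased, with summands in $[0,4E/K]$. Fact 1 bounds the exponential moment in (5) by $\exp(136E^2/K)=e^r$. Listing all walks and columns gives at most $4n(8M)^K$ functions.

Let $\mathcal G$ be the shorter list. ∎

### A.2 Proof of Lemma 4.2

Root the tree and process it from the leaves upward. When a node and its remaining descendants weigh more than $E/k$, add the node to $S$ and cut off that set. The sets cut off are disjoint and the total weight is $E$, so $|S|<k$.

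Each component left after removing $S$ consists of its top node and the descendants that remained when this node was processed. The top node was not selected, so the component weighs at most $E/k$. ∎

### A.3 Proof of Theorem 4.3

**Intermediate results.** Fix $x\ne x'$, a distribution $\mu\ll P$ and a cell $W$. Let $\mathcal K$ be the convex hull of $\{h^y:y\in W\}$. Define the concave function
$$\varphi(g)=\mu(g)-D(\mu\|P)-A'(g),\qquad\varphi^*=\max_{g\in\mathcal K}\varphi(g).$$
Its derivative at $g$ in direction $d$ is $(\mu-P'_g)(d)$, and its second derivative is $-\mathrm{Var}_{P'_g}(d)$. By (3),
$$\ell_{x,x'}(y)=\varphi(h^y)+D(\mu\|P_{h^y}). \tag{6}$$

**Lemma A.1.** $\varphi^*=\min_{\nu\ll P'}\max_{y\in W}\Psi(y,\mu,\nu)$.

*Proof.* For $g\in\mathcal K$ and any $\nu$, identity (3) for $A'$ and linearity give
$$\varphi(g)\le(\mu-\nu)(g)+D(\nu\|P')-D(\mu\|P)\le\max_{y\in W}\Psi(y,\mu,\nu).$$
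Let $g$ maximize $\varphi$, and take $\nu=P'_g$. The first inequality is then an equality. So is the second, because optimality gives $(\mu-\nu)(h^y-g)\le0$ for all $y\in W$. ∎

**Lemma A.2.** *Let $g=\sum_{s=1}^Tp_sh^{y^s}$ be a convex combination with all $y^s\in W$. Then some $y\in W$ satisfies $\varphi(h^y)\ge\varphi(g)-E^2/(8k)$. It can be found with at most $nT$ evaluations of $\varphi$.*

*Proof.* If $j$ is assigned to a node of $S$, then $h^y_j$ is the same throughout $W$. We treat the components of the remaining tree one at a time.

Let $C$ be a component of weight $w_C$. Form $g^s$ from the current $g$ by replacing $g_j$ with $h_j^{y^s}$ for each $j$ assigned to $C$. Draw $s$ with probability $p_s$, so that $\mathbb Eg^s=g$.

On the support of $P'$, write $g^s-g=c_s+d_s$, where the constant $c_s$ is the target's term. Both parts have mean zero. For each $u$, the value $d_s(u)$ lies in an interval of length $w_C$. Jensen's inequality and Hoeffding's lemma give
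$$\mathbb EA'(g^s)=\mathbb E\ln P'(e^{g+d_s})\le\ln P'(e^g\,\mathbb Ee^{d_s})\le A'(g)+w_C^2/8 .$$
The rest of $\varphi$ is affine. So replacing $g$ by the best $g^s$ loses at most $w_C^2/8$. If no attribute is assigned to $C$, choose any $s$. The total loss is at most $\sum_Cw_C^2/8\le E^2/(8k)$.

It remains to combine the chosen reports. An index outside the bags of $S$ appears in only one component, by connectivity. Give it its value in the report chosen for that component. Give the other indices their common values in $W$. The resulting $y$ agrees with the chosen report on every bag of each component. Hence all its columns are positive, $y\in W$, and $h^y$ is the final function. ∎

**Proof of part (a).** By Lemma A.1, $B_k$ is the largest $\varphi^*$ over all pairs, all cells and all $\mu\in\{P_g:g\in\mathcal G\}$.

Let $(x,x',y)$ attain $L_{X_i}$. Take the cell containing $y$ and the $\mu$ given by Lemma 4.1. Then (6) gives $L_{X_i}\le\varphi^*+E^2/(2k)\le B_k+E^2/(2k)$.

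Conversely, apply Lemma A.2 to a point attaining $B_k$. By (6) and $D\ge0$, the resulting report has $\ell_{x,x'}(y)\ge B_k-E^2/(8k)$.

**Proof of part (b).** We use the following procedure.

> **Algorithm 1 (PoCo).** Set $k=\lceil E^2/\eta\rceil$. For each pair $x\ne x'$, each $\mu\in\{P_g:g\in\mathcal G\}$ and each nonempty cell $W$:
>
> 1. Set $g^{(0)}=h^y$ for any $y\in W$.
> 2. For $s=0,\dots,8k-1$, find $y^s\in W$ maximizing $(\mu-P'_{g^{(s)}})(h^y)$. Put $g^{(s+1)}=(1-\tau_s)g^{(s)}+\tau_sh^{y^s}$, where $\tau_s=2/(s+2)$.
> 3. Round $g^{(8k)}$ to a report $y$ by Lemma A.2, and evaluate $\ell_{x,x'}(y)$.
>
> Return the best triple $(x,x',y)$ and $U=\ell_{x,x'}(y)+15\eta/16$.

*Accuracy.* Let $e_s=\varphi^*-\varphi(g^{(s)})$ and $d=h^{y^s}-g^{(s)}$. By concavity and the choice of $y^s$, the derivative in direction $d$ is at least $e_s$. On the support of $P'$, the function $d$ is a constant plus a function with values in $[-E,E]$. So the second derivative along the segment is at least $-E^2$, and
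$$e_{s+1}\le(1-\tau_s)e_s+\tau_s^2E^2/2 .$$
Since $\tau_0=1$ and $(s+1)(s+3)\le(s+2)^2$, induction gives $e_s\le2E^2/(s+2)$ for $s\ge1$. Thus Step 2 loses at most $E^2/(4k)$, and Step 3 loses at most $E^2/(8k)$. By (6) and (4), the best triple satisfies
$$\ell_{x,x'}(y)\ge B_k-\frac{3E^2}{8k}\ge L_{X_i}-\frac{7\eta}8 .$$

*Precision.* Perform each maximization and evaluation within $\zeta=\eta/(32(n+2))$. The recursion gains a term $\tau_s\zeta$, which adds at most $\zeta$ to $e_s$. Rounding adds at most $n\zeta$, and selecting the best triple adds $\zeta$. The witness is therefore within $29\eta/32$ of $L_{X_i}$, and the computed $U$ lies in $[L_{X_i},L_{X_i}+\eta]$.

*Running time.* The objective in Step 2 is a sum of terms that each depend on one bag. Their coefficients are one-attribute marginals, which tractability supplies. Feasibility and membership in $W$ are also conditions on single bags. Max-sum dynamic programming on the tree therefore solves Step 2, and detects empty cells, in time $M^{O(1)}\mathrm{poly}$. Step 3 compares values of $\mu(g)-A'(g)$, which are also available. There are at most $t^2\cdot4n(8M)^{272k}\cdot M^k$ outer iterations, and $k\le1+E^2/\eta$. ∎

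### A.4 Proof of Corollary 4.4

(a) Let $Q^*$ perturb the attributes independently. For each attribute, it picks a uniformly random AM from the library and publishes the index together with the output. It has budgets $\varepsilon_j$ and allows $M=R$. Call its leakage $L^*$. Every choice of one positive library column $c_j$ per attribute is, up to a constant factor, the likelihood of a report of $Q^*$. Hence
$$P\Big(\prod_jc_j\Big)\le e^{L^*}P'\Big(\prod_jc_j\Big). \tag{7}$$

Fix the coins of any schedule. A report then determines, step by step, the order and the AMs used. Its likelihood is thus a product of library columns. Apply (7) and average over the coins to see that the leakage is at most $L^*$.

Conversely, the worst report of $Q^*$ names one AM per attribute. The schedule that always uses these AMs has leakage $L^*$. Now apply Theorem 4.3 to $Q^*$.

In CoP, an attribute has at most $1+(n-1)t$ AMs, each with at most $t$ columns.

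(b) Let $t_j=|\mathcal X_j|$. Perturb each attribute independently, reporting a subset $T\subseteq\mathcal X_j$ on input $a$ with probability
$$\frac{e^{\varepsilon_j\mathbf 1[a\in T]}}{2^{t_j-1}(1+e^{\varepsilon_j})}.$$
The columns of this $\varepsilon_j$-LDP mechanism are proportional to the vertices of $[1,e^{\varepsilon_j}]^{\mathcal X_j}$. Every positive $\varepsilon_j$-LDP column is a multiple of a point in this box. Since (7) is linear in each $c_j$, it extends from the vertices to all such columns. By the argument in (a), the subset mechanism has leakage $\Lambda_i$. Apply Theorem 4.3 with $M=2^t$.

Under conditional independence, both expectations in (7) factor over $j$. The target's factor contributes $\varepsilon_i$, and maximizing the other factors gives the right side of (2). ∎

### A.5 Proof of Theorem 5.1

Dinur's quasilinear PCP theorem [5] and the linear-size occurrence reductions of [8, 22] give constants $\gamma\in(0,1)$ and $d$ with the following property. A 3SAT formula of length $N$ can be converted in polynomial time into one with $\kappa\le N^{1+o(1)}$ clauses. Each clause has three distinct variables, and each variable occurs in at most $d$ clauses. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment violates at least $\gamma\kappa$ clauses. We may assume that $\kappa$ is large.

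**Step 1: Quadratic blocks.** Encode true as $+1$. To a clause with literals $\lambda_1,\lambda_2,\lambda_3$, add a fresh variable $\lambda_4$, and call the four a *block*. Define
$$\pi(\lambda)=(\lambda_1\lambda_2+\lambda_1\lambda_4+\lambda_2\lambda_4)+(\lambda_4-\lambda_3-\lambda_3\lambda_4).$$
The first bracket is $3$ if $\lambda_1=\lambda_2=\lambda_4$, and $-1$ otherwise. The second is $3$ if $(\lambda_3,\lambda_4)=(-1,1)$, and $-1$ otherwise. So $\pi$ has range $\{-2,2,6\}$, and some choice of $\lambda_4$ gives $-2$ exactly when the clause is satisfied. The total number $V$ of variables satisfies $\kappa\le V\le4\kappa$.

**Step 2: Attributes.** Let $b=1$ or $b=\lceil\sqrt V\rceil$, and put $m=\lceil V/b\rceil+3d+1\le2V/b$. Place the variables in $m$ attributes with $b$ positions each, so that every block uses four different attributes. A greedy placement succeeds: at most $V/b$ attributes are full, and at most $3d$ contain a variable sharing a block with the current one.

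Each block shares an attribute with fewer than $q=4bd$ other blocks. So the blocks can be divided into $q$ classes, each consisting of attribute-disjoint blocks. Each class has at most $m/4$ blocks.

A *dummy block* has four fresh variables, each in a fresh attribute. Create $m$ dummy blocks, and use this common stock to pad every class to exactly $m$ blocks. Create $2m$ further dummy blocks, called the *reference blocks*. There are now $13m$ attributes, in addition to a uniform binary target $X_1$ with budget $0$.

**Step 3: Mechanism and prior.** Fix a rational $\rho\in(0,1/2]$. Each non-target attribute has inputs $(r,\sigma)\in[b]\times\{\pm1\}$. It independently reports $z\in\{\pm1\}^b$ with probability $2^{-b}(1+\rho\sigma z_r)$. Its budget is $\ln\frac{1+\rho}{1-\rho}\le3\rho$. Thus $M=2^b$ and $E\le39m\rho$. For $b=1$ this is randomized response. A full report assigns a sign to every variable.

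To *activate* a block, let its four attributes hold the positions of its variables. Draw their signs so that the resulting literal values $\lambda$ have probability
$$\frac1{16}\Big(1+\frac{\lambda_1\lambda_2+\lambda_1\lambda_4+\lambda_2\lambda_4-\lambda_3\lambda_4+\rho(\lambda_4-\lambda_3)}6\Big).$$
These numbers are nonnegative and sum to one. If $X_1=0$, activate all blocks of a uniformly random class. If $X_1=1$, activate all reference blocks. Active blocks are independent, and every other attribute holds position $1$ and an independent uniform sign. This prior is tractable.

Expand $\mathbb E\prod(1+\rho\sigma z_r)$ over the four attributes of an active block. Relative to the uniform distribution on reports, the block contributes the likelihood factor
$$1+\rho^2\pi/6\ \in\ \{1-\rho^2/3,\ 1+\rho^2/3,\ 1+\rho^2\},$$
where $\pi$ is evaluated on the report. Inactive attributes contribute $1$. Let $F_1$ be the product of these factors over the reference blocks. Let $F_0$ be the average, over the classes, of the corresponding products. Then $L_{X_1}=\max|\ln(F_1/F_0)|$.

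**Step 4: The gap.** Put $\alpha=\ln(1+\rho^2)\ge7\rho^2/8$ and $\beta=-\ln(1-\rho^2/3)\le4\rho^2/11$. Then $\alpha-\beta\ge\rho^2/2$. Let $H=2m\alpha+m\beta$.

If the formula is satisfiable, some report has $\pi=6$ on all reference blocks and $\pi=-2$ on all others. Hence $L_{X_1}\ge H$.

Otherwise, every report has $\pi\ge2$ on at least $\gamma\kappa$ original blocks. The average number of these per class is at least
$$\frac{\gamma\kappa}q\ge\frac{\gamma V}{16bd}\ge\gamma'm,\qquad\gamma'=\frac\gamma{32d}.$$
Each has log-factor at least $-\beta+2\rho^2/3$. Jensen's inequality gives $\ln F_0\ge-m\beta+\frac23\gamma'm\rho^2$. Therefore
$$\ln\frac{F_1}{F_0}\le H-\tfrac23\gamma'm\rho^2,\qquad\ln\frac{F_0}{F_1}\le m\alpha+2m\beta\le H-\tfrac12m\rho^2 .$$
So an estimate within any $\eta\le\gamma'm\rho^2/4$ decides satisfiability.

**Step 5: Parameters.**

- For (a), take $b=1$ and choose $\rho$ with $\gamma'm\rho^2/4\in[\eta,4\eta]$. For large $m$ we have $\rho\le1/2$, and $E^2=O(V)$.
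- For (b), take $b=1$, $\rho=1/(39m)$ and $\eta=\gamma'm\rho^2/4$. Then $E\le1$ and $1/\eta=O(V)$.
- For (c), take $b=\lceil\sqrt V\rceil$, $\rho=1/2$ and $\eta=\gamma'm/16$. Then $E^2/\eta$ and $\ln M$ are $O(\sqrt V)$, and the instance is built in time $2^{O(\sqrt V)}$.

In each case, the assumed algorithm decides the formula in time $\exp(O(V^{1-\delta/2}))$. Since $V\le N^{1+o(1)}$, this contradicts SH. ∎

### A.6 Proof of Proposition 5.2

(a) Håstad [11] shows that it is NP-hard to distinguish satisfiable 3SAT formulas from those in which at most a $0.88$ fraction of the clauses can be satisfied. Take a formula with $\kappa$ clauses. Create one attribute for each variable and each clause, all equal to a uniform bit $X_1$.

The target and the variable attributes report fair coins, with budget $0$. A clause attribute has its three variable attributes as parents. If their outputs satisfy the clause, it uses randomized response with budget $\ln(1+1/\kappa)$. Otherwise it reports a fair coin.

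Then $E=\kappa\ln(1+1/\kappa)\in[\ln2,1]$, and $L_{X_1}$ is $E$ times the largest satisfiable fraction. The gap is at least $0.12\ln2>2/30$.

(b) Consider equations $z_az_bz_c=\theta$ over signs, each with three distinct variables. For every $\delta>0$, it is NP-hard to distinguish systems with optimum at least $1-\delta$ from systems with optimum at most $1/2+\delta$ [11].

Let $X_1$ be a uniform sign. Pick a random equation and a random ordering $(a,b,c)$ of its variables. Draw signs uniformly subject to $\sigma_2\sigma_3\sigma_4=\theta X_1$. Set $X_2=(a,\sigma_2)$, $X_3=(b,\sigma_3)$ and $X_4=(c,\sigma_4)$.

Scale a positive column of attribute $j\in\{2,3,4\}$ into $[1-\rho,1+\rho]$, and write it as $c_j(a,\sigma)=e_j(a)+\sigma o_j(a)$. Then $e_j\ge1-\rho$ and $|o_j|\le\rho$. Any two of the three signs are independent and uniform, so
$$\mathbb E[c_2c_3c_4\,|X_1]=\mathbb E[e_2(a)e_3(b)e_4(c)]+X_1\,T(o_2,o_3,o_4),$$
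where $T(o_2,o_3,o_4)=\mathbb E[\theta\,o_2(a)o_3(b)o_4(c)]$ is a symmetric trilinear form. The target's own column contributes exactly $\varepsilon$ to $\Lambda_1$.

If $z$ satisfies a $1-\delta$ fraction of the equations, take $e_j=1$ and $o_j=\rho z$. These are scaled columns of the subset mechanism, so
$$\Lambda_1\ge\varepsilon+\ln\frac{1+(1-2\delta)\rho^3}{1-(1-2\delta)\rho^3}.$$

In the other case, $f(z)=T(z,z,z)$ is at most $2\delta$ on sign vectors. It is odd and multilinear, so $|f|\le2\delta$ on the unit cube. With independent uniform signs $s_1,s_2,s_3$, polarization gives
$$T(z^1,z^2,z^3)=\tfrac16\,\mathbb E\big[s_1s_2s_3\,f(s_1z^1+s_2z^2+s_3z^3)\big].$$
Since $f$ is homogeneous of degree three, $|T|\le27\cdot2\delta/6=9\delta$ on the unit cube. Hence
$$\Lambda_1\le\varepsilon+\ln\frac{1+\omega}{1-\omega},\qquad\omega=\frac{9\delta\rho^3}{(1-\rho)^3}.$$
Taking $\delta$ small in terms of $\varepsilon$ and $\xi$ gives the claimed gap. ∎
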